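\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\emp}{\mathrm{emp}}
\newcommand{\xs}{\bm x_\star}
\newcommand{\xh}{\hat{\bm x}}
\newcommand{\xt}{\tilde{\bm x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Amplitude-Based Phase Retrieval Is Chaotic\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimators that alternating minimization for phase retrieval is designed to compute, namely the global minimizers of the least absolute deviation (LAD) and least squares amplitude losses. Without dense noise, they recover a signal in $\R^d$ exactly from $m=\mathcal O(d)$ Gaussian measurements. We prove that dense Gaussian noise of any fixed level makes them chaotic at every fixed oversampling ratio, whenever they are bounded and correlated with the signal. Given the ground truth, unlimited computation, and all but $k$ of the measurements, one cannot locate the minimizer to within a certain dimension-free distance, except with probability $Ce^{-ck}$. In the usual recovery regime, it follows that deleting a single measurement moves the estimator by a constant with constant probability, that the loss has exponentially many separated near-minimizers next to the ground truth, and that no stable algorithm or polynomial of degree $o(m)$ computes the estimator. For least squares, the near-minimizers can be taken to be fixed points of the Gerchberg--Saxton iteration.
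\end{abstract}

\section{Introduction}

In real phase retrieval, a signal $\xs\in\R^d$ is to be estimated from known vectors $\bm a_1,\dots,\bm a_m$ and observations $b_i$ of the amplitudes $|\ip{\bm a_i}{\xs}|$. Physical data contain a small error in every observation and possibly gross errors in some. We consider the model
\begin{equation}\label{eq:model}
b_i=\begin{cases}\xi_i & \text{if } i\in I_{\rm out},\\ |\ip{\bm a_i}{\xs}+\sigma e_i| & \text{otherwise,}\end{cases}
\end{equation}
where $\sigma e_i$ is dense noise and $I_{\rm out}$ indexes the outliers. A standard estimator is the global minimizer $\xh$ of the amplitude loss
\begin{equation}\label{eq:loss}
L(\bm x)=\sum_{i=1}^m\rho\big(|\ip{\bm a_i}{\bm x}|-b_i\big).
\end{equation}

Many algorithms are built to minimize \eqref{eq:loss}. The choice $\rho(u)=u^2$ underlies the Gerchberg--Saxton iteration \cite{GS,NJS,Wald} and the amplitude flows \cite{RWF,TAF}. The LAD choice $\rho(u)=|u|$ underlies the Robust-AM algorithm of Kim and Lee \cite{KL}. They proved that, when $\sigma=0$, Robust-AM converges locally to $\xs$ from $m=\mathcal O(d)$ measurements of which up to a quarter are outliers. Duchi and Ruan \cite{DR} gave a related guarantee for squared amplitudes. When $\sigma>0$, the minimizer is known to stay within $\mathcal O(\sigma)$ of the ground truth \cite{HX,HLX}. These results suggest that the loss has one well-behaved basin near $\xs$ and that noise only displaces its bottom. They do not say whether this is so, or whether $\xh$ can be computed from a good initialization.

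In this paper, we show that this picture fails for every $\sigma>0$, however large the fixed ratio $m/d$ is. There is a radius $\delta>0$, independent of the dimension, such that the position of $\xh$ at resolution $\delta$ remains undecided when all but a bounded number of the measurements have been seen. For comparison, one measurement moves a smooth strongly convex estimator by $\mathcal O(m^{-1/2})$, which is the basis of leave-one-out analysis \cite{EK}. Our theorem covers LAD, least squares, and the Huber loss.

The argument for LAD is short. If $\xh$ could be predicted without $k$ of the measurements, then the rest of the data would respond to those measurements isotropically. Every fitted value would then be close to a proximal map of a Gaussian variable, as for a convex estimator. An invariance identity fixes the mean slope of this map at $1-d/m$. The map has slope $0$ where the observation is fitted exactly and slope $1$ elsewhere, and it also jumps upward at the origin, where the estimated sign changes. To make up for the jump, a fraction of the observations strictly larger than $d/m$ would have to be fitted almost exactly. This is impossible with $d$ parameters.

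\smallskip
\noindent\textbf{Notations:} Boldface letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean or spectral norm, $\odot$ is the entrywise product, and $\sgn(0)=1$. The matrix $\bm A$ has rows $\bm a_i^\T$, and $\dist(\bm x,\bm x')=\min_\pm\|\bm x\pm\bm x'\|$. We write $\emp(\bm\omega,\bm y)$ for the empirical law of the pairs $(\omega_i,y_i)$. Laws are compared in the bounded Lipschitz metric, which metrizes weak convergence. The positive constants $c,C$ may change from line to line and never depend on $m$, $d$, or $k$.

\section{Amplitude-Based Estimators}

Let $\rho$ be even and convex and let $b\ge0$. Then
\begin{equation}\label{eq:branches}
\rho(|t|-b)=\rho(t-b\,\sgn\, t)=\min\{\rho(t-b),\rho(t+b)\}.
\end{equation}
Alternating minimization fixes the signs and solves the resulting convex problem:
\begin{equation}\label{eq:AM}
\bm x_{j+1}\in\arg\min_{\bm x}\sum_{i=1}^m\rho\big(\ip{\bm a_i}{\bm x}-b_i\,\sgn\ip{\bm a_i}{\bm x_j}\big).
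\end{equation}
This is Robust-AM for LAD and the Gerchberg--Saxton iteration for least squares. By \eqref{eq:branches}, the objective in \eqref{eq:AM} majorizes $L$ and equals $L$ at $\bm x_j$. Hence every global minimizer of $L$ is a fixed point of \eqref{eq:AM}.

To break ties, we draw an independent $\bm q\sim\mathrm{Normal}(\bm0,\bm I_m)$ and let $\xh$ be the minimizer of $L$ with the largest $\ip{\bm q}{\bm A\bm x}$. It is almost surely unique, since the support function of a compact set is differentiable almost everywhere. This rule treats the measurements symmetrically. It also makes $\bm A\xh$ a function of $\bm b$, $\bm q$, and the range of $\bm A$. By \emph{measurement $i$} we mean all the random variables with index $i$, including $q_i$.

\section{Theoretical Results}

We work under the following assumptions.

\begin{assumption}\label{as:1}
We have $\|\xs\|=1$ and $\alpha\le d/m\le1-\alpha$ for a fixed $\alpha>0$. The $\bm a_i$ are independent $\mathrm{Normal}(\bm0,\bm I_d)$ vectors.
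\end{assumption}
\begin{assumption}\label{as:2}
The level $\sigma>0$ is fixed and the $e_i$ are standard normal. Each index lies in $I_{\rm out}$ with a fixed probability $\eta\in[0,1)$. The $\xi_i$ have a fixed law on a bounded subset of $[0,\infty)$. All these variables are independent of each other and of $\bm A$.
\end{assumption}
\begin{assumption}\label{as:3}
Either $\rho(u)=|u|$, or $\rho\ge 0$ is even and convex, vanishes exactly at $0$, and has a Lipschitz derivative.
\end{assumption}

For $R\ge1$, let $\mathcal D_R=\{\bm x:\|\bm x\|\le R,\ |\ip{\bm x}{\xs}|\ge1/R\}$. We say that a random vector $\xt$ \emph{ignores} $J\subset\{1,\dots,m\}$ if $\xt$ and the measurements outside $J$ are jointly independent of the measurements in $J$. Thus $\xt$ may be any randomized function of $\xs$ and the remaining data.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:1}--\ref{as:3} hold and let $R\ge1$. There exist $\delta,c,C>0$, depending only on $R$, $\alpha$, $\sigma$, $\eta$, $\rho$, and the law of $\xi_1$, such that for every set $J$ of size $k$ and every $\xt$ that ignores $J$,
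\[
\P\big(\xh\in\mathcal D_R\ \text{ and }\ \dist(\xt,\xh)\le\delta\big)\le Ce^{-ck}.
\]
\end{theorem}

The condition $\xh\in\mathcal D_R$ asks only that the estimator be bounded and correlated with the signal. It holds in the setting of the usual recovery guarantees. Consider LAD with $\eta\le1/4$, or least squares with $\eta=0$. By Lemma~\ref{lem:local}, there is an absolute constant $C_0$ such that $m\ge C_0d$ implies $\dist(\xh,\xs)\le C_0\sigma$ with probability at least $1-Ce^{-cm}$. We refer to these two cases, with Assumptions~\ref{as:1} and~\ref{as:2}, $m\ge C_0d$, and $\sigma\le1/(2C_0)$, as the \emph{recovery regime}. There $\xh\in\mathcal D_2$ with the same probability.

\begin{corollary}[Sensitivity]\label{cor:loo}
In the recovery regime, deleting any fixed $k\le m-d$ measurements moves $\xh$ by more than $\delta$ with probability at least $1-Ce^{-ck}$. For large $m$, deleting a single measurement moves $\xh$ by at least $c$ with probability at least $c$.
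\end{corollary}

\begin{corollary}[Landscape]\label{cor:valley}
In the recovery regime, the following holds for each $k\le cm$ with probability at least $1-Ce^{-ck}$. There are at least $e^{ck}$ points, at pairwise $\dist$ at least $\delta/2$, that satisfy
\[
\dist(\bm x,\xs)\le2C_0\sigma\quad\text{and}\quad L(\bm x)\le\min L+Ck.
\]
For least squares, these points can be taken to be strict local minima of $L$ and fixed points of \eqref{eq:AM}.
\end{corollary}

\begin{corollary}[Computation]\label{cor:alg}
In the recovery regime, let $\mathcal A\in\R^d$ be the output of a randomized algorithm that is given all the data and $\xs$.
\begin{enumerate}
\item Let $\mathcal A^{(i)}$ be the output, with the same seed, after measurement $i$ is resampled. If $\Delta:=\frac1m\sum_i\E\min\{1,\dist(\mathcal A,\mathcal A^{(i)})\}$ tends to $0$ as $m\to\infty$, then $\P(\dist(\mathcal A,\xh)\le\delta/2)\to0$.
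\item Let $\mathcal A$ be a polynomial of degree at most $D\in[1,m]$ in the data or, more generally, a sum of square-integrable functions of at most $D$ measurements each. Then
\[
\P\big(\dist(\mathcal A,\xh)\le\delta/2\big)\le C\,(1+\E\|\mathcal A\|^2)\,\frac Dm\log\frac{em}D .
\]
\end{enumerate}
\end{corollary}

We first compare these statements with the noiseless case. For $\sigma=0$, the proof of Lemma~\ref{lem:local} shows that the LAD loss satisfies $L(\bm x)-\min L\ge cm\,\dist(\bm x,\xh)$. For $\sigma>0$, Corollary~\ref{cor:valley} rules out every inequality $L(\bm x)-\min L\ge K_m\dist(\bm x,\xh)^r$ with $r$ fixed and $K_m\to\infty$, even near the ground truth. The first part of Corollary~\ref{cor:alg} applies, for example, to $c\log m$ steps of $\bm x\mapsto\bm x-\frac1m\sum_i\psi(\ip{\bm a_i}{\bm x},b_i)\bm a_i$ started at $\xs$, with $\psi$ bounded and Lipschitz, because $j$ steps give $\Delta\le C^j/\sqrt m$. The second part covers all $D=o(m)$. In its general form, $D=m$ already allows every square-integrable function of the data.

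Next, we discuss the closest earlier work. For convex estimators, the fitted values are described by a proximal map of a Gaussian variable \cite{EK,DM}. Vilucchio et al.\ \cite{Vil} extended this \emph{replica symmetric} description to nonconvex losses under a stability condition of de Almeida--Thouless type \cite{AT}. A discontinuous proximal map violates that condition, so statistical physics leads one to expect a glassy landscape here. The link between glassiness and the number of exactly satisfied constraints appears, non-rigorously, in \cite{FSU}. Empirical landscapes are studied by the Kac--Rice method for phase retrieval in \cite{MBB}, and for nonsmooth losses in \cite{WDJ}. Chaos and its relation to multiple valleys were developed for Gaussian fields by Chatterjee \cite{Cha}. Chen, Handschy, and Lerman \cite{CHL} proved ground state chaos for mixed even $p$-spin models using the Parisi formula and perturbations of fixed relative size. Theorem~\ref{thm:main} needs no formula for the optimal value, and it applies when only $\mathcal O(1)$ of the $m$ measurements change. We know of no earlier result of this kind for phase retrieval. Deriving low-degree lower bounds from stability follows \cite{GJW,HS}.

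Lastly, we state the limits of the results. They concern the location of $\xh$, and do not say that it is hard to estimate $\xs$ or to approximate $\min L/m$. The radius $\delta$ is not explicit and depends on $\sigma$ and $\alpha$. We also do not determine which fixed point a long run of \eqref{eq:AM} reaches. The results show that such a run either misses $\xh$ or is itself sensitive to individual measurements.

\section{Proof of Theorem~\ref{thm:main}}

Write $\bm x=\theta\xs+\bm h$ with $\bm h\perp\xs$, and let $\tau=\|\bm h\|$. Then $\bm A\bm x=\theta\bm w+\bm G\bm h$, where $\bm w=\bm A\xs$ and $\bm G$ is the restriction of $\bm A$ to $\xs^\perp\cong\R^{d-1}$. Set
\[
\mu_i=\frac{w_i+\sigma e_i}{1+\sigma^2},\qquad
\zeta_i=\frac{\sigma w_i-e_i}{\sqrt{1+\sigma^2}},\qquad
\varsigma=\frac{\sigma}{\sqrt{1+\sigma^2}}>0 .
\]
Then $w_i=\mu_i+\varsigma\zeta_i$, and $\zeta_i$ is standard normal and independent of $(\mu_i,b_i)$. The triples $\omega_i=(w_i,\zeta_i,b_i)$ are i.i.d., sub-Gaussian, and independent of $\bm G$. The \emph{profile} of $\bm x$ is
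\[
\Pi(\bm x)=\big(\theta,\ \tau,\ \emp(\bm\omega,\bm G\bm h)\big).
\]
The distance between two profiles is the sum of the distances between their components.

For $\lambda\in[0,\infty)$, define
\[
\chi_\lambda(r)=r-\arg\min_u\big\{\lambda\rho(u)+\tfrac12(u-r)^2\big\},\qquad
s_\lambda(z,b)=-\chi_\lambda(z-b\,\sgn\, z),
\]
and let $\chi_\infty(r)=r$. For LAD, $\chi_\lambda$ clips its argument to $[-\lambda,\lambda]$. By standard properties of proximal maps, $\chi_\lambda$ is odd, nondecreasing, and $1$-Lipschitz. It is continuous in $\lambda\in[0,\infty]$, and
\begin{equation}\label{eq:lamlip}
|\chi_\lambda(r)-\chi_{\lambda'}(r)|\le C(1+|r|)\,|\lambda-\lambda'| .
\end{equation}
Let $\omega=(w,\zeta,b)$ be a copy of $\omega_1$ and let $g$ be an independent standard normal variable. Let $\nu_{\theta,\tau,\lambda}$ be the law of $(\omega,Y)$, where
\begin{equation}\label{eq:RS}
z=\theta w+\tau g,\qquad s=s_\lambda(z,b),\qquad Y=\tau g+s .
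\end{equation}
The replica symmetric profiles form the set
\[
\mathcal R_\Lambda=\big\{(\theta,\tau,\nu_{\theta,\tau,\lambda}):\ \tfrac1{2R}\le\theta\le2R,\ \ 0\le\tau\le2R,\ \ 0\le\lambda\le\Lambda\big\}.
\]
Since $z\neq0$ almost surely, the law depends continuously on the parameters. Hence $\mathcal R_\Lambda$ is compact. Let $\mathcal E(\Lambda,\epsilon)$ be the event that $\xh\in\mathcal D_R$ and one of $\Pi(\pm\xh)$ is within $\epsilon$ of $\mathcal R_\Lambda$. The next two lemmas show that a predictable minimizer must be replica symmetric, and that the minimizer is not.

\begin{lemma}\label{lem:A}
There is $\Lambda<\infty$ with the following property. For every $\epsilon>0$ there are $\delta,c,C>0$ such that, whenever $\xt$ ignores a set of size $k$,
\[
\P\big(\{\xh\in\mathcal D_R,\ \dist(\xt,\xh)\le\delta\}\setminus\mathcal E(\Lambda,\epsilon)\big)\le Ce^{-ck}.
\]
\end{lemma}
\begin{IEEEproof} See Section~\ref{sec:A}. \end{IEEEproof}

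\begin{lemma}\label{lem:B}
For every $\Lambda<\infty$ there are $\epsilon,c,C>0$ such that $\P(\mathcal E(\Lambda,\epsilon))\le Ce^{-cm}$.
\end{lemma}
\begin{IEEEproof} See Section~\ref{sec:B}. \end{IEEEproof}

Take $\Lambda$ from Lemma~\ref{lem:A}, then $\epsilon$ from Lemma~\ref{lem:B}, and then $\delta$ from Lemma~\ref{lem:A}. Since $k\le m$, adding the two bounds proves Theorem~\ref{thm:main}.

\section{Supporting Lemmas}

We call a family of events \emph{negligible} if their probabilities are at most $Ce^{-cm}$. For example, $\{\|\bm A\|>3\sqrt m\}$ is negligible. Standard concentration bounds are used as in \cite{Ver}.

\begin{lemma}[Sudakov--Fernique and Gordon \cite{Gor,Ver}]\label{lem:gordon}
Let $X_{ij}$ and $X'_{ij}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\E(X_{ij}-X_{i'j'})^2\le\E(X'_{ij}-X'_{i'j'})^2$, with equality when $i=i'$. Then
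\[
\E\max_{i,j}X_{ij}\le\E\max_{i,j}X'_{ij},\qquad \E\min_i\max_jX_{ij}\ge\E\min_i\max_jX'_{ij}.
\]
If also $\E X_{ij}^2=\E X_{ij}'^2$, then for every continuous deterministic $\psi$ and every $t$,
\[
\P\big(\min_i\max_j(X_{ij}+\psi_{ij})\le t\big)\le\P\big(\min_i\max_j(X'_{ij}+\psi_{ij})\le t\big).
\]
\end{lemma}

We verify the hypothesis through the following identity for unit vectors $\bm u,\bm u'$:
\begin{equation}\label{eq:incr}
\|\bm u\bm v^\T-\bm u'\bm v'^\T\|_F^2=\|\bm v-\bm v'\|^2+\ip{\bm v}{\bm v'}\|\bm u-\bm u'\|^2 .
\end{equation}

The next lemma is a version of the Dvoretzky--Milman theorem for all sublevel sets of an arbitrary function. It requires no convexity.

\begin{lemma}\label{lem:iso}
Let $0<\delta\le1\le M$, let $f$ be continuous on $\mathbb B=\{\bm v\in\R^d:\|\bm v\|\le\delta\}$, and let $\bm B\in\R^{k\times d}$ be standard Gaussian. The following holds with probability at least $1-C(M/\delta)e^{-k/2}$. For all $\bm v\in\mathbb B$ and $\bm s\in\R^k$ with $\|\bm s\|\le\min\{\|\bm B\bm v\|,M\sqrt k\}$, there is $\bm v'\in\mathbb B$ with
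\[
f(\bm v')\le f(\bm v)+\delta\quad\text{and}\quad\|\bm B\bm v'-\bm s\|\le7\sqrt{M\delta k}.
\]
\end{lemma}
\begin{IEEEproof}
Put $a=\delta\sqrt k$. For finite $K\subset\mathbb B$, let $W(K)=\E\max_{\bm v\in K}\ip{\bm g'}{\bm v}$ be its Gaussian width. Compare $\ip{\bm u}{\bm B\bm v}$ with $\delta\ip{\bm g}{\bm u}+\ip{\bm g'}{\bm v}$, where $\bm g,\bm g'$ are independent standard Gaussian vectors. Lemma~\ref{lem:gordon} with $i=\bm u$, \eqref{eq:incr}, and Gaussian concentration show that, with probability at least $1-2e^{-k/2}$,
\begin{equation}\label{eq:DM}
\Big|\max_{\bm v\in K}\ip{\bm u}{\bm B\bm v}-W(K)\Big|\le2a\quad\text{for all unit }\bm u .
\end{equation}

Choose $\bm v_1,\dots,\bm v_N\in\mathbb B$, in order of increasing $f$, such that every $\bm v\in\mathbb B$ has some $\bm v_n$ with $\|\bm v-\bm v_n\|\le a/(\sqrt d+2\sqrt k)$ and $f(\bm v_n)\le f(\bm v)+\delta$. Let $K_n=\{\bm v_1,\dots,\bm v_n\}$. Then $W(K_1)=0$ and $W(K_{n+1})-W(K_n)\le\E\ip{\bm g'}{\bm v_{n+1}-\bm v_1}_+\le a$. For each integer $0\le j\le M/\delta$, let $n_j$ be the first $n$ with $W(K_n)\ge ja$, or $N$ if there is none. Thus $W(K_{n_j})\le(j+1)a$. With the stated probability, $\|\bm B\|\le\sqrt d+2\sqrt k$ and \eqref{eq:DM} holds for every $K_{n_j}$.

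Take $\bm v$, $\bm s$, and the corresponding $\bm v_n$, so that $\|\bm B\bm v_n\|\ge\|\bm s\|-a$. If $\|\bm s\|\le5a$, then $\bm v'=\bm v_1$ works because $\|\bm B\bm v_1\|\le2a$. Otherwise choose $j$ with $(j+4)a<\|\bm s\|\le(j+5)a$. Every $\bm v'\in K_{n_j}$ satisfies $\|\bm B\bm v'\|\le(j+3)a<\|\bm s\|-a$. Hence $n>n_j$. It follows that $W(K_{n_j})\ge ja$ and that $f\le f(\bm v_n)$ on $K_{n_j}$. By \eqref{eq:DM}, some $\bm v'\in K_{n_j}$ has $\ip{\bm s}{\bm B\bm v'}\ge\|\bm s\|(\|\bm s\|-7a)$. Since $\|\bm B\bm v'\|\le\|\bm s\|$, we get $\|\bm B\bm v'-\bm s\|^2\le14a\|\bm s\|\le14M\delta k$.
\end{IEEEproof}

\begin{lemma}\label{lem:count}
For every $\beta>0$ there is $\gamma>0$ such that, outside a negligible event, every $\bm x\in\mathcal D_R$ satisfies $\big||\ip{\bm a_i}{\bm x}|-b_i\big|\le\gamma$ for at most $d+\beta m$ indices.
\end{lemma}
\begin{IEEEproof}
Take a $\gamma$-net of $\mathcal D_R$ of size at most $(3R/\gamma)^d$, and let $K=\sqrt{18/\beta}$. If $\|\bm A\|\le3\sqrt m$, then moving $\bm x$ to the net changes at most $\beta m/2$ entries of $\bm A\bm x$ by more than $K\gamma$. A violation therefore gives a net point with at least $d+\beta m/2$ residuals of size at most $(K+1)\gamma$. For fixed $\bm x\in\mathcal D_R$, the conditional law of $\ip{\bm a_i}{\bm x}$ given $(\mu_i,b_i)$ is Gaussian with variance at least $\varsigma^2/R^2$. So each residual is this small with probability at most $C\gamma$, independently over $i$, where $C$ does not depend on $\gamma$. The union bound $(3R/\gamma)^d\,2^m(C\gamma)^{d+\beta m/2}$ is at most $e^{-m}$ for small $\gamma$.
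\end{IEEEproof}

\begin{lemma}\label{lem:identity}
Write $\xh=\hat\theta\xs+\hat{\bm h}$. For every $\beta>0$, outside a negligible event, $\xh\in\mathcal D_R$ implies
$\big|\ip{\bm\zeta}{\bm G\hat{\bm h}}+\varsigma\hat\theta d\big|\le\beta m$.
\end{lemma}
\begin{IEEEproof}
Let $\bm P$ project onto the range of $\bm G$ and let $\bm P^\perp=\bm I-\bm P$. The range of $\bm A$ is spanned by that of $\bm G$ and by $\bm P^\perp\bm w=\bm P^\perp\bm\mu+\varsigma\bm P^\perp\bm\zeta$, which is almost surely nonzero. Hence $\bm A\xh$ is a function of $(\bm G,\bm\mu,\bm b,\bm q,\bm P^\perp\bm\zeta)$. So is $\hat\theta$, because $\bm P^\perp\bm A\xh=\hat\theta\bm P^\perp\bm w$. Given these variables, $\bm P\bm\zeta$ is standard Gaussian in a space of dimension $d-1$. Since $\bm G\hat{\bm h}=\bm P(\bm A\xh-\hat\theta\bm w)$,
\[
\ip{\bm\zeta}{\bm G\hat{\bm h}}=\ip{\bm P\bm\zeta}{\bm A\xh-\hat\theta\bm\mu}-\varsigma\hat\theta\|\bm P\bm\zeta\|^2 .
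\]
Fix $\beta'>0$. Outside a negligible event, the first term is at most $\beta'\sqrt m\,\|\bm A\xh-\hat\theta\bm\mu\|\le C\beta'm$ in absolute value, and $\big|\|\bm P\bm\zeta\|^2-d\big|\le\beta'm$. It remains to take $\beta'$ small.
\end{IEEEproof}

\begin{lemma}\label{lem:emp}
The following hold in any fixed dimension.
\begin{enumerate}
\item Draw $k$ points independently from a law $\nu$, or without replacement from a finite population with empirical law $\nu$. Their empirical law is within $\epsilon$ of $\nu$ with probability at least $1-Ce^{-ck}$, where $c,C$ depend only on $\epsilon$ and a bound on the second moment of $\nu$.
\item Let the $\omega_i$ be i.i.d.\ and sub-Gaussian, let $\nu$ have finite second moments, and let $f$ be $\nu$-almost everywhere continuous with
\[
-C(1+\|\omega\|)(1+\|\omega\|+|y|)\le f(\omega,y)\le C(1+\|\omega\|^2+y^2).
\]
For all $K,\beta>0$ there is $\epsilon>0$ such that, outside a negligible event, $\frac1m\sum_if(\omega_i,y_i)\ge\E_\nu f-\beta$ for every $\bm y$ with $\|\bm y\|\le K\sqrt m$ and $\emp(\bm\omega,\bm y)$ within $\epsilon$ of $\nu$.
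\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) It suffices to control the mass outside a large ball and finitely many bounded test functions inside it. Apply Hoeffding's inequality, which also holds without replacement \cite{Hoe}.

2) The truncation of $f$ to $[-M,M]$ has a mean that is weakly continuous at $\nu$, and its $\nu$-mean tends to $\E_\nu f$ as $M\to\infty$. It remains to bound the contribution of $I=\{i:f(\omega_i,y_i)<-M\}$. Outside a negligible event, $|I|\le Cm/M$. By Cauchy--Schwarz, the contribution is at most $C(\frac1m\sum_{i\in I}(1+\|\omega_i\|)^2)^{1/2}$ in absolute value. For any $M'$, the average in this bound is at most $(1+M')^2|I|/m+\frac1m\sum_i(1+\|\omega_i\|)^2\mathbf 1\{\|\omega_i\|>M'\}$. Choose $M'$ and then $M$ large, and apply Bernstein's inequality.
\end{IEEEproof}

The last lemma is an error bound of known type \cite{HX,HLX}. We include a proof for our model.

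\begin{lemma}\label{lem:local}
Consider LAD with $\eta\le1/4$, or least squares with $\eta=0$. There is an absolute constant $C_0$ such that, if $m\ge C_0d$, then $\dist(\xh,\xs)\le C_0\sigma$ outside a negligible event.
\end{lemma}
\begin{IEEEproof}
Let $o_i=-1$ on $I_{\rm out}$ and $o_i=1$ elsewhere, and let $\Delta_i(\bm x)=\big||\ip{\bm a_i}{\bm x}|-|w_i|\big|$. In both cases, $L(\xh)\le L(\xs)$ and the triangle inequality give $\sum_io_i\Delta_i(\xh)\le2\sigma\sqrt m\|\bm e\|$. This is at most $4\sigma m$ outside a negligible event.

We have $\Delta_i(\bm x)=\dist(\bm x,\xs)\,U_i$, where $U_i=\min\{|\ip{\bm a_i}{\bm u}|,|\ip{\bm a_i}{\bm v}|\}$ for some $\|\bm u\|=1\le\|\bm v\|$. Note that $\P(U_i>1/4)\ge1/2$. Let $K=576$. The sets $\{U_i>t\}$, indexed by $(\bm u,\bm v,t)$, have VC dimension $\mathcal O(d)$. So if $C_0$ is large, then outside a negligible event all the averages $\frac1m\sum_io_i\mathbf 1\{U_i>t\}$ are within $1/(64K)$ of their means. Integrate over $t\in[0,K]$ and use $\frac1m\sum_i(U_i-K)_+\le\|\bm A\|^2/(Km)\le9/K$. This gives $\frac1m\sum_io_iU_i\ge\frac1{16}-\frac1{64}-\frac1{64}$ for all $\bm x$. Hence $\dist(\xh,\xs)\le128\sigma$.
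\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:A}}\label{sec:A}

We discard finitely many events of probability at most $Ce^{-ck}$ and work on $\{\xh\in\mathcal D_R,\ \dist(\xt,\xh)\le\delta\}$. Taking $\delta\le1/(2R)$ and changing the sign of $\xt$ if needed, we may assume that $\xt\in\mathcal D_{2R}$ has coordinates $\theta>0$ and $\tau$. In this section, $\xh$ stands for whichever of $\pm\xh$ is within $\delta$ of $\xt$. Let $\bm B$ collect the rows of $\bm A$ in $J$. For $i\in J$, put
\[
z_i=\ip{\bm a_i}{\xt}=\theta w_i+\tau g_i,\qquad r_i=z_i-b_i\,\sgn\, z_i,\qquad t_i=\ip{\bm a_i}{\xh-\xt},\qquad\ell_i(u)=\rho(|u|-b_i).
\]
Given $\xt$ and the other measurements, $\bm B$ is standard Gaussian and the $(\omega_i,g_i)$ are independent copies of $(\omega,g)$. Hence we may assume that the vectors $(z_i)$, $(w_i)$, $(b_i)$, and $(r_i)$, indexed by $J$, have norms at most $M\sqrt k$ for a constant $M\ge1$.

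We first bound the loss on $J$ from below. By Lemma~\ref{lem:count} with $\beta=\alpha/2$, at least $\alpha m/2$ residuals of $\xh$ exceed a constant $\gamma$ in size. The residuals are exchangeable, so Hoeffding's inequality without replacement lets us assume that
\begin{equation}\label{eq:lower}
\sum_{i\in J}\ell_i(z_i+t_i)\ge\alpha\rho(\gamma)k/4 .
\end{equation}

Next, let $\bm s^\lambda=(-\chi_\lambda(r_i))_{i\in J}$. Its norm moves continuously from $0$ to $\|\bm r\|$ as $\lambda$ runs over $[0,\infty]$. Take $\lambda=\infty$ if $\|\bm t\|\ge\|\bm r\|$. Otherwise choose $\lambda$ with $\|\bm s^\lambda\|=\|\bm t\|$. Apply Lemma~\ref{lem:iso} conditionally, with $f(\bm v)$ equal to the loss of $\xt+\bm v$ on the measurements outside $J$, and take $\bm v=\xh-\xt$ and $\bm s=\bm s^\lambda$. The resulting $\bm v'$ satisfies $L(\xh)\le L(\xt+\bm v')$ by global optimality. Since $|\rho(u)-\rho(u')|\le C(1+|u|+|u'|)|u-u'|$, Cauchy--Schwarz yields
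\begin{equation}\label{eq:compare}
\sum_{i\in J}\ell_i(z_i+t_i)\le\sum_{i\in J}\ell_i(z_i+s_i^\lambda)+C\sqrt\delta\,k .
\end{equation}

If $\lambda=0$, then $\bm t=\bm s^\lambda=\bm0$ and \eqref{eq:close} below is trivial. Otherwise let $\rho_\lambda(r)=\min_u\{\rho(r+u)+u^2/(2\lambda)\}$. The minimum is attained at $u=-\chi_\lambda(r)$, so \eqref{eq:branches} gives
\begin{equation}\label{eq:env}
\ell_i(z_i+s_i^\lambda)+\frac{(s_i^\lambda)^2}{2\lambda}\le\rho_\lambda(r_i)\le\frac{r_i^2}{2\lambda}.
\end{equation}
For small $\delta$, \eqref{eq:lower}--\eqref{eq:env} force $\lambda\le\Lambda:=4M^2/(\alpha\rho(\gamma))$. This constant does not depend on $\epsilon$. In particular $\lambda$ is finite, so $\|\bm s^\lambda\|=\|\bm t\|$. Adding $\|\bm t\|^2/(2\lambda)$ to both sides of \eqref{eq:compare} gives
\begin{equation}\label{eq:excess}
\sum_{i\in J}Q_i\le C\sqrt\delta\,k,\qquad Q_i:=\ell_i(z_i+t_i)+\frac{t_i^2}{2\lambda}-\rho_\lambda(r_i).
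\end{equation}
Let $r_i'=z_i+b_i\,\sgn\, z_i$. By \eqref{eq:branches} and strong convexity on each branch,
\[
Q_i\ge\min\Big\{\frac{(t_i+\chi_\lambda(r_i))^2}{2\Lambda},\ \ \frac{(t_i+\chi_\lambda(r'_i))^2}{2\Lambda}+\rho_\lambda(r_i')-\rho_\lambda(r_i)\Big\}.
\]
The function $\rho_\lambda$ is even and convex, it vanishes at $0$, and $|r_i'|-|r_i|=2\min\{|z_i|,b_i\}$. Therefore $\rho_\lambda(r_i')-\rho_\lambda(r_i)\ge\rho_\Lambda(2\min\{|z_i|,b_i\})$, and in particular $Q_i\ge0$. Also $|\chi_\lambda(r_i')-\chi_\lambda(r_i)|\le2b_i$.

Fix $\beta>0$. If $|z_i|>\beta$ and $Q_i<\min\{\beta^2/(2\Lambda),\rho_\Lambda(2\beta)\}$, then either the first branch applies, or the second applies and $b_i<\beta$. In both cases $|t_i-s_i^\lambda|\le3\beta$. Since $z_i$ has a bounded density, we may assume that $|z_i|\le\beta$ for at most $C\beta k$ indices. As $\rho_\Lambda(2\beta)>0$, \eqref{eq:excess} shows that for small $\delta$,
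\begin{equation}\label{eq:close}
|t_i-s_i^\lambda|\le3\beta\quad\text{for all but }C\beta k\text{ indices }i\in J .
\end{equation}

Finally, $(\bm G\hat{\bm h})_i=\tau g_i+t_i+(\theta-\hat\theta)w_i$ with $|\theta-\hat\theta|\le\delta$. By \eqref{eq:close}, the empirical law of $(\omega_i,(\bm G\hat{\bm h})_i)_{i\in J}$ is within $C\beta$ of that of $(\omega_i,\tau g_i+s_i^\lambda)_{i\in J}$. The latter is within $C\beta$ of $\nu_{\theta,\tau,\lambda}$, by \eqref{eq:lamlip} and part 1 of Lemma~\ref{lem:emp} applied on a $\beta$-grid in $[0,\Lambda]$. The former is within $\beta$ of the empirical law over all $m$ indices, by exchangeability and the same lemma. This last statement is unaffected by the sign of $\xh$. Thus $\Pi(\xh)$ is within $C\beta+2\delta$ of $\mathcal R_\Lambda$. Choosing $\beta$ and then $\delta$ small completes the proof.

\section{Proof of Lemma~\ref{lem:B}}\label{sec:B}

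Suppose that the lemma fails. Then there is a sequence of dimensions with $m\to\infty$ and $d/m\to p\in(0,1)$ along which $\mathcal E(\Lambda,\epsilon)$ is not negligible for any $\epsilon>0$. We work along this sequence.

Given random subsets of a metric space, call a point \emph{attained} if, for every ball around it, the event that the random set meets the ball is not negligible. The attained points form a closed set. By a finite covering argument, a compact set with no attained point has a neighborhood that is met only on a negligible event. Apply this to the set that equals $\{\Pi(\pm\xh)\}$ if $\xh\in\mathcal D_R$ and is empty otherwise. We find that some $(\theta,\tau,\nu_{\theta,\tau,\lambda})\in\mathcal R_\Lambda$ is attained. Let $z,s,Y$ be as in \eqref{eq:RS}.

Lemma~\ref{lem:identity} and part 2 of Lemma~\ref{lem:emp}, with $f=\pm\zeta y$, give $\E[\zeta Y]=-\varsigma\theta p$. Given $(\mu,b)$, the variable $z$ is Gaussian with mean $\theta\mu$ and variance $v^2=\theta^2\varsigma^2+\tau^2>0$. Its covariances with $\zeta$ and $g$ are $\theta\varsigma$ and $\tau$. Hence $\E[\zeta s]=\theta\varsigma\Gamma$ and $\E[gs]=\tau\Gamma$, where $\Gamma=v^{-2}\E[(z-\theta\mu)s]$. Since $\E[\zeta Y]=\E[\zeta s]$ and $\theta\varsigma>0$, we conclude that
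\begin{equation}\label{eq:slope}
\Gamma=-p .
\end{equation}
In particular $\lambda>0$. Also $\tau>0$, since otherwise $\|\bm G\hat{\bm h}\|\le3\sqrt m\|\hat{\bm h}\|$ would force $Y=0$.

\subsection{The LAD loss}

The function $s_\lambda(\cdot,b)$ has slope $-1$ where $\big||z|-b\big|<\lambda$ and slope $0$ elsewhere. It jumps upward by $2\min\{b,\lambda\}$ at $0$. Let $\varphi_v$ be the $\mathrm{Normal}(0,v^2)$ density. Gaussian integration by parts turns \eqref{eq:slope} into
\[
\P\big(\big||z|-b\big|<\lambda\big)=p+2\,\E\big[\min\{b,\lambda\}\,\varphi_v(\theta\mu)\big]=:p+3\beta .
\]
Here $\beta>0$ because $\eta<1$. On the event on the left, $|\theta w+Y|=b$. Take $\gamma$ from Lemma~\ref{lem:count} for this $\beta$. For large $K$, the open set $\{\big||\theta w+y|-b\big|<\gamma/2,\ |w|<K\}$ has mass above $p+2\beta$ under $\nu_{\theta,\tau,\lambda}$, and hence under all nearby laws. So any $\bm x$ whose profile is close enough to the attained one has more than $(p+2\beta)m$ residuals of size at most $\gamma$. By Lemma~\ref{lem:count}, this happens in $\mathcal D_R$ only on a negligible event. This contradiction proves Lemma~\ref{lem:B} for LAD.

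\subsection{Smooth losses}

For smooth $\rho$ we replace the count of exact fits by a different obstruction. We first show that the attained profile would make Gordon's inequality tight, and then that a jump prevents this.

Since $\xh$ is a fixed point of \eqref{eq:AM}, differentiation along $\hat{\bm h}$ gives
\[
\sum_i\rho'(y_i-b_i\,\sgn\, y_i)\,(y_i-\hat\theta w_i)=0\quad\text{for }\bm y=\bm A\xh .
\]
The same holds for $-\xh$. When the profile approaches the attained one, $\emp(\bm\omega,\bm y)$ approaches the law of $(\omega,z+s)$. Replacing $\hat\theta$ by $\theta$ changes the sum by at most $C|\hat\theta-\theta|m$. The function $f=\rho'(y-b\,\sgn\, y)(y-\theta w)$ satisfies the bounds in Lemma~\ref{lem:emp}, because $u\rho'(u)\ge0$ and $|\rho'(u)|\le C|u|$. It is continuous off $y=0$. Almost surely, $z+s$ is nonzero and has the sign of $z$, and $\rho'(z+s-b\,\sgn\, z)=-s/\lambda$. Lemma~\ref{lem:emp} therefore gives $\E[s(\tau g+s)]\ge0$. With \eqref{eq:slope}, this reads
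\begin{equation}\label{eq:sat}
\E s^2\ge p\tau^2 .
\end{equation}

We now let $\omega$ be any sub-Gaussian random vector, with copies $\omega_i$ independent of a standard Gaussian $\bm G\in\R^{m\times(d-1)}$. A law is \emph{feasible} if it is attained by $\{\emp(\bm\omega,\bm G\bm h):\|\bm h\|=1\}$. A function $S(g,\omega)$ is \emph{critical} if the following hold for a standard normal $g$ independent of $\omega$.
\begin{itemize}
\item We have $|S|\le C(1+|g|+\|\omega\|)$, the integral $\int_0^gS(u,\omega)\,du$ is jointly continuous, and $(1-c)g+S(g,\omega)$ is nondecreasing in $g$ for some $c>0$.
\item The law of $(\omega,g+S)$ is feasible, and $\E S^2\ge p$.
\end{itemize}
The function $S_0=s_\lambda(\theta w+\tau g,b)/\tau$ is critical. Indeed, $s$ has the antiderivative $-\lambda\rho_\lambda(|z|-b)$, and $z+s$ has an upward jump and slope at least $1/(1+\lambda\,\mathrm{Lip}(\rho'))$. Feasibility follows by normalizing $\hat{\bm h}$, and \eqref{eq:sat} gives the last condition.

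For critical $S$, let $\Phi$ be its antiderivative in $g$ with $\E[\Phi\,|\,\omega]=0$. Let $\bar S(\omega)=\E[S\,|\,\omega]=\E[g\Phi\,|\,\omega]$, which is continuous. Part 1 of the next lemma is a Wasserstein bound of the type proved in \cite{MZ}. Part 3 uses the tails in Gordon's inequality to sharpen it, an idea due to Stojnic \cite{Sto}.

\begin{lemma}\label{lem:tight}
Call $(\omega,g,Y)$ a \emph{short coupling} if $g$ is standard normal and independent of $\omega$, and $\E(Y-g)^2\le p$.
\begin{enumerate}
\item Every feasible law of $(\omega,Y)$ has a short coupling.
\item If $S$ is critical, then $\E S^2=p$, and every short coupling of the law of $(\omega,g+S)$ satisfies $Y=g+S(g,\omega)$.
\item If $S$ is critical, then $\E\Phi^2\ge p/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\nu$ be feasible. Let $\mathcal S_\epsilon$ be the set of $\bm y$ with $\|\bm y\|\le3\sqrt m$ and $\emp(\bm\omega,\bm y)$ within $\epsilon$ of $\nu$. Let $Z\in\R$, $\bm g\in\R^m$, and $\bm g'\in\R^{d-1}$ be independent and standard Gaussian. Given $\bm\omega$, apply Lemma~\ref{lem:gordon} with $i=(\bm h,\bm y)$ and $j=\bm u$, where $\bm h,\bm u$ are unit vectors and $\bm y\in\mathcal S_\epsilon$. Take $X=\ip{\bm u}{\bm G\bm h}+Z$, $X'=\ip{\bm u}{\bm g}+\ip{\bm h}{\bm g'}$, and $\psi=-\ip{\bm u}{\bm y}$. For $t\ge0$ we obtain
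\begin{equation}\label{eq:escape}
\P\big(\bm G\bm h\in\mathcal S_\epsilon\text{ for some unit }\bm h\big)\,\P(Z\le-t\sqrt m)\le
\P\Big(\min_{\bm y\in\mathcal S_\epsilon}\|\bm y-\bm g\|\le\|\bm g'\|-t\sqrt m\Big).
\end{equation}

1) For $t=0$, the event on the right is not negligible. So for each $\epsilon$ there is an empirical law of triples $(\omega_i,g_i,y_i)$ with bounded second moments and $\E(Y-g)^2\le p+\epsilon$, whose $(\omega,Y)$ and $(\omega,g)$ marginals are within $\epsilon$ of the required ones. Take a weak limit as $\epsilon\to0$.

2) Let $\Psi(y,\omega)=\min_g\{\frac12(y-g)^2+\Phi(g,\omega)\}$. The minimized function is strongly convex, so $\Psi$ is continuous and grows at most quadratically. We have
\begin{equation}\label{eq:dual}
\tfrac12(y-g)^2\ge\Psi(y,\omega)-\Phi(g,\omega).
\end{equation}
Away from the countably many jumps of $S(\cdot,\omega)$, equality holds if and only if $y=g+S(g,\omega)$. Thus $\E_\nu\Psi=\frac12\E S^2$. Every coupling therefore has $\E(Y-g)^2\ge\E S^2\ge p$, and the first inequality is strict unless $Y=g+S$. Now use part 1.

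3) Suppose that $\Sigma:=\E\Phi^2<p/2$, and fix a small $t>0$. Let $\Phi_M,\Psi_M$ be the truncations to $[-M,M]$. They also satisfy \eqref{eq:dual}, because truncation is monotone and $1$-Lipschitz. Let $U=\frac1m\sum_i(\Phi_M(g_i,\omega_i)-\E\Phi_M)$ and $V=\|\bm g'\|^2/m$. For large $M$ and then small $\epsilon$, every $\bm y\in\mathcal S_\epsilon$ satisfies $\|\bm y-\bm g\|^2/m\ge p-2t^2-2U$. The event on the right of \eqref{eq:escape} then implies $p-2t^2-2U\le(\sqrt V-t)^2$. Hence either $|\sqrt V-\sqrt p|>2t$, which has probability at most $e^{-2t^2m+o(m)}$, or
\[
U+\tfrac12(V-p)\ge t\sqrt p-4t^2 .
\]
Since $|\Phi_M|\le|\Phi|$ and $\Phi$ is sub-exponential, we have, for small $\beta>0$ and uniformly in $M$,
\[
\tfrac1m\log\E\,e^{\beta m(U+(V-p)/2)}\le\tfrac12\beta^2(\Sigma+p/2)+C\beta^3+o(1).
\]
With $\beta=t/\sqrt p$, the second alternative has probability at most
\[
\exp\Big(-mt^2\Big[1-\frac{\Sigma+p/2}{2p}-Ct\Big]+o(m)\Big).
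\]
The bracket exceeds $1/2$ for small $t$, whereas $\P(Z\le-t\sqrt m)=e^{-t^2m/2-o(m)}$. So the first event in \eqref{eq:escape} is negligible, which contradicts feasibility.
\end{IEEEproof}

The next lemma reveals one direction of $\bm G$, in the manner of Bolthausen's conditioning \cite{Bol}.

\begin{lemma}\label{lem:cond}
Let $S$ be critical. Suppose that $a:=(\E\bar S^2/p)^{1/2}$ lies in $(0,1)$, and let $\kappa=\sqrt{1-a^2}$. Let $g_1$ be a standard normal variable independent of $\omega$. Then
\[
S'\big(g,(\omega,g_1)\big)=\kappa^{-1}\big[S(ag_1+\kappa g,\omega)-\bar S(\omega)\big]
\]
is critical with respect to $(\omega,g_1)$.
\end{lemma}
\begin{IEEEproof}
The regularity conditions are inherited, and $\E S'^2=(p-a^2p)/\kappa^2=p$. It remains to prove feasibility. Let $\bar{\bm S}=(\bar S(\omega_i))_i$, $\bm u=\bar{\bm S}/\|\bar{\bm S}\|$, $\bm v=\bm G^\T\bm u/\|\bm G^\T\bm u\|$, and $\bm Q=\bm I-\bm u\bm u^\T$. On the negligible event $\bar{\bm S}=\bm0$, let $\bm u$ be any fixed unit vector. With fresh standard Gaussians $Z$ and $\bm g_2$, put
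\[
\bm g_1=\bm Q\bm G\bm v+Z\bm u,\qquad\bm G'=\bm G+\bm Q(\bm g_2-\bm G\bm v)\bm v^\T .
\]
Given $\bm\omega$ and $\bm G^\T\bm u$, the vector $\bm Q\bm G\bm v$ is standard Gaussian in $\bm u^\perp$ and independent of $\bm Q\bm G(\bm I-\bm v\bm v^\T)$. The matrix $\bm G'$ resamples this vector. Hence $\bm g_1$ and $\bm G'$ are standard Gaussian, and $\bm\omega,\bm g_1,\bm G'$ are independent.

For $\bm h'\perp\bm v$ we have $\bm G'\bm h'=\bm G\bm h'\perp\bar{\bm S}$. Moreover, $\bm G\bm v=\bm g_1+(\|\bm G^\T\bm u\|-Z)\bm u$. For any $\epsilon>0$, this vector is within $\epsilon\sqrt m$ of $\bm g_1+\bar{\bm S}/a$ outside a negligible event.

Write a unit vector as $\bm h=a'\bm v+\kappa'\bm h'$, with $\kappa'=\sqrt{1-a'^2}$ and a unit vector $\bm h'\perp\bm v$. Consider the random set of all pairs $\big(a',\emp((\bm\omega,\bm g_1),\bm G'\bm h')\big)$. Outside a negligible event it lies in a fixed compact set. Map a pair consisting of $a'$ and a law of $(\omega,g_1,Y')$ to the law of $(\omega,Y)$, where
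\[
Y=a'(g_1+\bar S/a)+\kappa'Y' .
\]
This map is continuous. Let $\nu$ be the law of $(\omega,g+S)$. Since $\nu$ is feasible, for each $\epsilon$ some attained pair is mapped to within $\epsilon$ of $\nu$. By compactness, some attained pair $(a',\nu')$ is mapped to $\nu$. The law $\nu'$ is feasible, and $\E[\bar SY']=0$ by Lemma~\ref{lem:emp}.

Take a short coupling $Y'=g'+H$ of $\nu'$. Then $\E H^2\le p$ and $\E[\bar SH]=0$. The variable $g=a'g_1+\kappa'g'$ is standard normal and independent of $\omega$, and
\[
Y-g=(a'/a)\bar S+\kappa'H,\qquad\E(Y-g)^2\le a'^2p+\kappa'^2p=p .
\]
Lemma~\ref{lem:tight} gives $Y-g=S(g,\omega)$. Multiplying by $\bar S$ and taking expectations yields $a'=a$. Therefore $H=S'(g',(\omega,g_1))$, and $\nu'$ is the required law.
\end{IEEEproof}

We now apply Lemma~\ref{lem:cond} repeatedly, starting from $S_0$. After $j$ steps we have a critical function
\[
S_j(g)=\kappa_j^{-1}S_0\Big(\sqrt{1-\kappa_j^2}\,g_0+\kappa_jg,\ \omega\Big)+(\text{a term not depending on }g).
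\]
Here $\kappa_0=1$ and $\kappa_j\in(0,1]$. The variable $g_0$ is standard normal, independent of $\omega$, and a function of the added variables. Expand $S_j=\sum_{n\ge0}\alpha_nH_n(g)$ in orthonormal Hermite polynomials, with coefficients that depend on the remaining variables. Then $\alpha_0=\bar S_j$. Let $N_j=\E\sum_{n\ge2}\alpha_n^2$. We claim that
\begin{equation}\label{eq:nonlin}
N_j\ge c_1/\kappa_j
\end{equation}
for some $c_1>0$ independent of $j$.

To see this, consider the event that the measurement is an inlier, $1\le b\le2$, and $|\theta w+\tau(1-\kappa_j^2)^{1/2}g_0|\le\tau\kappa_j$. Given $(\mu,b)$ for such an inlier, the variable inside the absolute value is Gaussian with bounded mean and variance in $[\theta^2\varsigma^2,\theta^2+\tau^2]$. So the event has probability at least $c\kappa_j$. On it, $g\mapsto\kappa_jS_j(g)$ has a jump at a point of $[-1,1]$ and is $1$-Lipschitz on either side. The size of the jump lies between $2\chi_\lambda(1)/\tau>0$ and $4/\tau$. Modulo constants, such functions form a compact subset of Gaussian $L^2$ that contains no affine function. Their distance from the affine functions is thus bounded below. Hence $\kappa_j^2N_j\ge c_1\kappa_j$, which is \eqref{eq:nonlin}.

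The centered antiderivative of $H_n$ is $H_{n+1}/\sqrt{n+1}$, and $\E\sum_n\alpha_n^2=p$. Part 3 of Lemma~\ref{lem:tight} gives
\[
\frac p2\le\E\sum_{n\ge0}\frac{\alpha_n^2}{n+1}\le\frac p2+\frac12\E\alpha_0^2-\frac16N_j .
\]
Thus $c_1/3\le\E\bar S_j^2\le p-N_j<p$. So Lemma~\ref{lem:cond} applies again, and $\kappa_{j+1}^2\le(1-c_1/(3p))\kappa_j^2$. It follows that $\kappa_j\to0$. But \eqref{eq:nonlin} and $N_j\le p$ give $\kappa_j\ge c_1/p$ for all $j$. This contradiction completes the proof of Lemma~\ref{lem:B}.

\section{Proofs of the Corollaries}

In the recovery regime, Theorem~\ref{thm:main} and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:uncond}
\P\big(\dist(\xt,\xh)\le\delta\big)\le Ce^{-c_2k}
\end{equation}
whenever $\xt$ ignores $k$ measurements. We take the constants for $\alpha/2$ in place of $\alpha$, and we may assume that $\delta\le C_0\sigma$.

\begin{IEEEproof}[Proof of Corollary~\ref{cor:loo}]
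The estimator computed without $J$ ignores $J$, which proves the first claim. For the second, fix $k_0$ with $Ce^{-c_2k_0}\le1/2$, and resample $k_0$ measurements one at a time. The final estimator ignores the original ones. By \eqref{eq:uncond}, some step moves the estimator by more than $\delta/k_0$ with probability at least $1/(2k_0)$. The two data sets in that step have the same leave-one-out estimator. By symmetry and the triangle inequality, deleting one measurement moves the estimator by more than $\delta/(2k_0)$ with probability at least $1/(4k_0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:valley}]
Add $k$ fresh measurements, and let $L^+$ and $\xh^+$ be the new loss and estimator. The fresh measurements are independent of $\xh$. So with probability at least $1-Ce^{-c_3k}$,
\[
L(\xh^+)\le L^+(\xh^+)\le L^+(\xh)\le\min L+Ck\quad\text{and}\quad\dist(\xh^+,\xs)\le C_0\sigma .
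\]
Let $\mathcal V=\{\bm x:L(\bm x)\le\min L+Ck,\ \dist(\bm x,\xs)\le C_0\sigma\}$. Choose measurably a maximal subset of $\mathcal V$ with pairwise $\dist$ above $\delta$, and let $N$ be its size. Let $\xt$ be a uniformly random point of this subset, or $\bm0$ if it is empty. Then $\xt$ ignores the fresh measurements. When $\xh^+\in\mathcal V$, we have $\dist(\xt,\xh^+)\le\delta$ with conditional probability at least $1/N$. By \eqref{eq:uncond},
\[
\P(N<e^{c_2k/2})\le Ce^{-c_2k/2}+Ce^{-c_3k},
\]
which proves the first claim.

For least squares, let $\bm P$ now project onto the range of $\bm A$. Each $P_{ii}$ has the law $\mathrm{Beta}(d/2,(m-d)/2)$. So outside a negligible event, $P_{ii}\ge\alpha/2$ for all $i$, and the least singular value of $\bm A$ is at least $c\sqrt m$. For $\bm\pi\in\{\pm1\}^m$, let
\[
\bm y(\bm\pi)=\bm P(\bm\pi\odot\bm b),\qquad F(\bm\pi)=\|\bm b\|^2-\|\bm y(\bm\pi)\|^2\ge\min L .
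\]
Given $\bm x\in\mathcal V$, start from $\bm\pi^0=\sgn(\bm A\bm x)$. Then $L(\bm x)=F(\bm\pi^0)+\|\bm A\bm x-\bm y(\bm\pi^0)\|^2$, so the last term is at most $Ck$. While some $i$ has $\pi_iy_i(\bm\pi)\le0$, flip $\pi_i$. This decreases $F$ by
\[
4b_i^2P_{ii}-4b_i\pi_iy_i(\bm\pi)\ge2\alpha b_i^2>0 .
\]
The process stops at some $\bm\pi$, after a total decrease of at most $Ck$. Hence $\|\bm y(\bm\pi)-\bm y(\bm\pi^0)\|^2\le4\sum_{\pi_i\ne\pi_i^0}b_i^2\le Ck$. The point $\bm x'$ with $\bm A\bm x'=\bm y(\bm\pi)$ therefore satisfies $\|\bm x'-\bm x\|\le C\sqrt{k/m}\le\delta/4$ for $k\le cm$. Since $\pi_i\ip{\bm a_i}{\bm x'}>0$ for all $i$, the loss near $\bm x'$ is a strictly convex quadratic minimized at $\bm x'$. So $\bm x'$ is a strict local minimum and a fixed point of \eqref{eq:AM}, and $L(\bm x')=F(\bm\pi)\le L(\bm x)$. Apply this to each of the $N$ points.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:alg}]
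Let $J$ be a uniformly random set of size $k$. Let $\mathcal A'$ be the output after the measurements in $J$ are resampled. Given $J$, this output ignores $J$, so
\[
\P\big(\dist(\mathcal A,\xh)\le\delta/2\big)\le Ce^{-c_2k}+\P\big(\dist(\mathcal A,\mathcal A')>\delta/2\big).
\]
For part 1, resample one measurement at a time in random order. The triangle and Markov inequalities bound the last term by $2k\Delta/\delta$. Let $m\to\infty$ and then $k\to\infty$.

For part 2, fix the seed and take the orthogonal Hoeffding decomposition $\mathcal A=\sum_{|I|\le D}\mathcal A_I$ over sets of measurements. Then
\[
\E\|\mathcal A-\mathcal A'\|^2=2\sum_I\P(I\cap J\ne\emptyset)\,\E\|\mathcal A_I\|^2\le\frac{2kD}m\,\E\|\mathcal A\|^2 .
\]
Average over the seed, apply Markov's inequality, and take $k=\min\{m,\lceil c_2^{-1}\log(em/D)\rceil\}$.
\end{IEEEproof}

\section{Conclusion}

We have shown that the single basin behind the noiseless guarantees for Robust-AM and the Gerchberg--Saxton iteration does not survive any fixed amount of dense Gaussian noise when $m$ is proportional to $d$. The amplitude-based estimators remain accurate. However, their position at a dimension-free scale depends on every sufficiently large bounded group of measurements, and stable or low-degree algorithms cannot find them. It remains open to determine how $\delta$ depends on $\sigma$ and $m/d$, to count the exact fixed points of Robust-AM, and to treat complex measurements.

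\end{document}
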